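# Trusting the Experts Who Score Above Average

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the competency model of Helmbold, Kwek and Pitt, each expert is reliable only on an unknown region of the instance space. Their principal theorem gives a mistake bound for identifying regions that are disjunctions of literals. We give a short proof, with a slightly smaller bound and the same running time and form of hypothesis. The idea is to let an expert's region consist of the instances on which its score is at least the average score. A single update rule then suffices, and it never increases the total weight.

We also give short proofs of their theorems on intervals and decision lists, again with improved bounds. None of the three algorithms has to know or guess how incompetent the experts are.

## 1 Introduction

### 1.1 The Cost of a Fixed Threshold

The weighted majority algorithm [LW94] does well when some expert does well on the whole sequence of trials. Helmbold, Kwek and Pitt [HKP97] asked what can be done when different experts are good on different instances. They obtained the following bounds, whose terms are defined in Section 1.2.

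**Theorem 1.** [HKP97, Theorems 8, 4 and 11] *Let $\eta$ be the joint incompetence of $k$ experts with respect to the class in question.*

- a) *A covering by disjunctions over $n$ variables, with $L$ literals in all, can be identified in $O(nk)$ time per trial. For any chosen $\alpha>1$, the number of mistakes is at most*
$$\frac{\alpha}{\alpha-1}+(1+\alpha k)\bigl(L(1+\eta+\log_\alpha(kn))+\eta\bigr).$$
- b) *A covering of $\{1,\dots,d\}$ by intervals can be learned with at most $2\eta\log d+k\log(dk)\log\eta$ mistakes. After $r$ mistakes, a trial takes $O(k^3\eta^2+rk^2\eta)$ time.*
- c) *A decision list of $s$ rules over $n$ variables can be learned with $O(ns\log n(\log k\log\eta+\eta))$ mistakes and $O(n+k)$ time per trial.* $\square$

In b) and c), logarithms are to base 2, and values of $\eta,d,n,k$ below 2 are read as 2.

We regard a) as the main theorem. Its original proof runs a variant of WINNOW [Lit88] for each expert, with a fixed threshold. An instance may then lie in no expert's hypothesized region, so there are two kinds of mistakes, each with its own update. One update raises the total weight and the other lowers it, and three lemmas are used to balance them. The algorithm also keeps error counters, eliminates literals whose counters exceed $\eta$, and finds $\eta$ by doubling.

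We replace the fixed threshold by the average of the experts' scores. Some score is always at least the average, so every instance is covered. Moreover, an expert who covers an instance holds at least a $1/k$ share of the weight active on it, so demoting that expert pays for promoting all the others. This removes the second kind of mistake, the balancing argument, the counters, the eliminations and the doubling.

The closest later work known to us concerns *specialists*, or sleeping experts [Blu97, FSSW97]. From it we take the idea of moving weight among the rules that apply to the current instance. Bounding a single weight by a total that never grows is the argument used by Blum and Mansour [BM07]. A $1/k$ share is used in a similar way in deterministic learning with bandit feedback [AL99, FHMM24]. Specialist algorithms predict by a weighted vote, an average or a random draw, whereas a) asks for an explicit region for each expert. Thresholding at the average supplies these regions directly, with no regret bound or reduction in between. Our proofs do not rely on any cited result.

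### 1.2 The Competency Model

The target $f$ and the experts $E_1,\dots,E_k$ are arbitrary boolean functions on a finite set $\mathcal X$. A *covering* is a tuple $\langle c_1,\dots,c_k\rangle$ of sets whose union is $\mathcal X$. Its *incompetence* is
$$\sum_{i=1}^k\bigl|\{x\in c_i: E_i(x)\ne f(x)\}\bigr|.$$
Given a class of coverings, the *joint incompetence* $\eta$ is the least incompetence of a member, and a member attaining it is an *optimum covering*.

In each trial the learner sees an instance $x$ and the values $E_i(x)$, predicts a label, and is told $f(x)$. As in [HKP97], every instance that causes an update is stored in a table. If it recurs, it is answered from the table and nothing changes. Thus **updates occur on distinct instances**. Running times count arithmetic operations and leave out the table lookup. We assume $k\ge2$, since following a lone expert costs at most $\eta$ mistakes.

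The identification algorithm of [HKP97] keeps a linear threshold hypothesis $h_i$ for each expert's region and takes a vote among the experts whose hypotheses contain $x$. Theorem 1a bounds the mistakes of this procedure.¹ We use the same kind of hypothesis and vote, and prove somewhat more. Our $h_i$ always form a covering, and we bound the number of *counterexamples*. These are the trials on which $x$ is not in the table and **some** expert $E_a$ with $x\in h_a$ is wrong. Every mistake of the vote is a counterexample.

> ¹ Naming an optimum covering outright is not what is proved there. It is impossible on arbitrary sequences, which may show only one instance. On an infinite sequence that shows every instance, any learner can do it in the limit without extra mistakes. It records the data and spends a few steps per trial on an exhaustive search, restarting the search at each new instance.

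### 1.3 Organization of This Paper

Section 2 contains the whole proof of the main theorem. Sections 3 and 4 prove parts b) and c), and the three sections are independent. Section 5 lists two open problems. The two other results of [HKP97], Theorems 9 and 10, are obtained there by brief reductions, and we do not revisit them.

## 2 Identifying the Competency Class of Disjunctions

Let $\mathcal X\subseteq\{0,1\}^n$, and fix an optimum covering $\langle c_1,\dots,c_k\rangle$ by disjunctions of literals, negated or not. Call a pair $(i,\ell)$ *relevant* if the literal $\ell$ occurs in $c_i$. There are $L$ relevant pairs.

The learner keeps a weight $w_{i\ell}$, initially 1, for each of the $2kn$ pairs of an expert and a literal. The *score* and the *hypothesized region* of $E_i$ are
$$s_i(x)=\sum_{\ell:\,\ell(x)=1}w_{i\ell},\qquad h_i=\Bigl\{x:\ s_i(x)\ge\frac1k\sum_{j=1}^k s_j(x)\Bigr\}.$$
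Each $h_i$ is given by a linear threshold function, and together they cover $\mathcal X$. The learner predicts by a majority vote of the experts whose regions contain $x$.

Given $\alpha>1$, put $\beta=\alpha^{-2}$ and define $\gamma>1$ by
$$\beta+(k-1)\gamma=k.$$

**Update:** On a counterexample $x$, pick a wrong expert $E_a$ with $x\in h_a$. For each literal $\ell$ true on $x$, *demote* $w_{a\ell}$ by multiplying it by $\beta$, and *promote* every $w_{i\ell}$ with $i\neq a$ by multiplying it by $\gamma$.

**Lemma 2.** *The total weight never increases. Hence no weight ever exceeds $2kn$.*

**Proof:** The weights changed by an update sum to $S=\sum_j s_j(x)$ beforehand. Since $s_a(x)\ge S/k$, their sum afterwards is
$$\gamma S-(\gamma-\beta)s_a(x)\ \le\ \frac{(k-1)\gamma+\beta}{k}\,S\ =\ S.\qquad\square$$

**Theorem 3.** *The learner uses $O(nk)$ time per trial. On any sequence of trials, the number of counterexamples, and hence of mistakes, is at most*
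$$\eta+\alpha kL\Bigl(\eta+\tfrac12\log_\alpha(2kn)\Bigr).$$

**Proof:** Each weight is read and changed $O(1)$ times per trial, which gives the time bound. The inequalities $\ln z\ge1-1/z$ and $z-1/z\ge2\ln z$, valid for $z\ge1$, give
$$\ln\gamma\ \ge\ \frac{1-\beta}{k-\beta}\ \ge\ \frac{1-\alpha^{-2}}{k}\ \ge\ \frac{2\ln\alpha}{\alpha k}.$$

A relevant weight $w_{i\ell}$ is demoted only on instances of $c_i$ where $E_i$ is wrong, so at most $\eta$ times. If it has been promoted $p$ times, then $\gamma^p\alpha^{-2\eta}\le2kn$ by Lemma 2. Therefore
$$p\ \le\ \frac{2\eta\ln\alpha+\ln(2kn)}{\ln\gamma}\ \le\ \alpha k\Bigl(\eta+\tfrac12\log_\alpha(2kn)\Bigr).\tag{1}$$

Every counterexample $x$ lies in some $c_i$, so $\ell(x)=1$ for some relevant pair $(i,\ell)$. Either $w_{i\ell}$ is promoted, or $i=a$ and this expert is wrong inside its own region $c_i$. The second case occurs at most $\eta$ times in all. Summing (1) over the $L$ relevant pairs bounds the first. $\square$

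Since $kn\ge2$, we have $\frac12\log_\alpha(2kn)\le\log_\alpha(kn)$. Our bound is thus smaller than that of Theorem 1a for every $\alpha>1$, and the main theorem follows.

Theorem 3 also describes the regions that are found. If every instance recurs infinitely often, then the hypotheses settle on a covering in which each $E_i$ is correct throughout $h_i$, apart from the instances in the table. The size of the table is bounded by the theorem.

## 3 Learning the Competency Class of Intervals

Let $\mathcal X=\{1,\dots,d\}$. Instead of counting coverings with exceptions, as in [HKP97], we run weighted majority over all maps $\sigma:\mathcal X\to\{1,\dots,k\}$ under a Markov prior. Such priors, including ones with a decreasing switching rate, are standard for tracking the best expert over time [HW98, Vov99, KdR13]. Here the chain runs along the instance space.

Generate $\sigma$ from left to right. At the point $t$, with probability $1/t$ draw $\sigma(t)$ uniformly, and otherwise copy $\sigma(t-1)$. For a set $T$ of labeled instances, let $\mathrm{err}(\sigma,T)$ count the pairs $(x,y)\in T$ with $E_{\sigma(x)}(x)\ne y$, and put
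$$W(T)=\mathbb E\bigl[d^{-\mathrm{err}(\sigma,T)}\bigr].$$
With table $T$, the learner predicts the label $y$ that maximizes $W(T\cup\{(x,y)\})$. After a mistake it adds $(x,f(x))$ to $T$ and records the experts' predictions on $x$. The table is kept sorted.

**Lemma 4.** *For a sorted set $T$ of $m\ge1$ labeled instances, $W(T)$ can be computed in $O(mk)$ time.*

**Proof:** Let the instances be $p_1<\dots<p_m$, and put $p_0=0$. The probability of no fresh draw in $(p_{j-1},p_j]$ telescopes to $\rho_j=p_{j-1}/p_j$. Let $g_j(i)$ be $1/d$ if $E_i$ disagrees with the label of $p_j$, and 1 otherwise. Starting from $v_0(i)=1/k$, compute
$$v_j(i)=g_j(i)\Bigl(\rho_j\,v_{j-1}(i)+\frac{1-\rho_j}{k}\sum_{i'}v_{j-1}(i')\Bigr).$$
By induction, $v_j(i)=\mathbb E\bigl[\mathbf 1\{\sigma(p_j)=i\}\prod_{u\le j}g_u(\sigma(p_u))\bigr]$ for $j\geq1$. Hence $W(T)=\sum_i v_m(i)$. Each value of $j$ takes $O(k)$ time. $\square$

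**Theorem 5.** *The learner makes at most $\eta\log d+k\log(dk)+2$ mistakes. After $r$ mistakes, a trial takes $O((r+1)k)$ time.*

**Proof:** Scan an optimum covering from the left. Pick an interval containing the current point, use its expert up to the right end of that interval, and repeat from the next point. No interval is picked twice, so the resulting map $\sigma^*$ changes value at most $k-1$ times and errs on at most $\eta$ instances. Its probability is at least
$$\frac1k\cdot\Bigl(\frac1{dk}\Bigr)^{k-1}\prod_{t=2}^d\Bigl(1-\frac1t\Bigr)=(dk)^{-k}.$$

The two quantities compared by the learner sum to $(1+1/d)W(T)$, and after a mistake the smaller one becomes the new $W(T)$. The number $M$ of mistakes is at most $d$, because of the table. Thus
$$(dk)^{-k}d^{-\eta}\ \le\ W(T)\ \le\ \Bigl(\frac{1+1/d}{2}\Bigr)^M\ \le\ e\,2^{-M}.$$
Taking logarithms gives the mistake bound, and Lemma 4 gives the time bound. $\square$

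For $d,\eta\ge2$ we have $2\le\eta\log d$ and $1\le\log\eta$, so Theorem 1b follows.

## 4 Learning Decision List Competency Structures

Let $\mathcal X\subseteq\{0,1\}^n$. A *condition* is a literal or the constant true. The optimum covering is now a list of rules $(\ell_1,E_{i_1}),\dots,(\ell_s,E_{i_s})$, where the $\ell_t$ are conditions and $\ell_s$ is true. Let $R_t$ be the set of instances whose first satisfied rule is the $t$th. If $E_{i_t}$ errs on $\eta_t$ instances of $R_t$, then $\eta=\sum_t\eta_t$.

As in [HKP97], each condition has its own copy of weighted majority, and conditions that cause mistakes lose priority. The latter idea is credited there to Littlestone; see [EWLK21] for related bounds on ranking sleeping experts. We let the total weight of a copy serve as its priority. A sharing step in the style of [HW98] takes the place of the levels and restarts.

The learner keeps a weight $w_{i\ell}$, initially 1, for each expert and condition, together with the totals $W_\ell=\sum_i w_{i\ell}$. Given $x$, it *selects* a condition $\ell$ with the largest $W_\ell$ among those true on $x$. It predicts by a vote of the experts with weights $w_{i\ell}$. After a mistake, it sets
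$$w_{i\ell}\ \leftarrow\ \frac{w_{i\ell}}2+\frac{W_\ell}{8k}\qquad\text{for each wrong expert }E_i,$$
where $W_\ell$ is the total before the update.

**Lemma 6.** *Let $b_t=(8k)^{-t}\,2^{-(\eta_1+\dots+\eta_t)}$, with $b_0=1$. At all times, $w_{i_t\ell_t}\ge b_t$ for $1\le t\le s$.*

**Proof:** We use induction on $t$. The weight $w_{i_t\ell_t}$ changes only when $\ell_t$ is selected and $E_{i_t}$ is wrong. The instance then lies in $R_u$ for some $u\le t$.

If $u<t$, the selection rule and the induction hypothesis give $W_{\ell_t}\ge W_{\ell_u}\ge b_u\ge b_{t-1}$. The update therefore leaves the weight at least $b_{t-1}/(8k)$, a bound that its initial value also satisfies. Updates with $u=t$ at worst halve the weight, and there are at most $\eta_t$ of them. $\square$

**Theorem 7.** *The learner makes $O(n(s\log k+\eta))$ mistakes and uses $O(n+k)$ time per trial.*

**Proof:** On a mistake, the wrong experts hold at least half of the selected total $W_\ell$. This total is therefore multiplied by at most $1-\frac14+\frac18=\frac78$, and the other totals do not change. Each total starts at $k$. A selected total is at least $W_{\ell_s}\ge b_s$, by Lemma 6. So each of the $2n+1$ conditions is selected on at most
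$$1+\log_{8/7}(k/b_s)=O(s\log k+\eta)$$
mistakes. Selection takes $O(n)$ time, and the vote and update take $O(k)$ time. $\square$

This implies Theorem 1c.

## 5 Open Problems

The dependence of our bounds on $\eta$ leaves two questions.

**Problem 8.** The coefficient of $\eta$ in Theorem 3 is of order $kL$. How small can it be for an efficient learner that maintains an explicit covering?

**Problem 9.** Can an efficient learner replace the term $n\eta$ in Theorem 7 by $o(n)\,\eta$, while keeping the remaining terms polynomial?

## References

- [AL99] P. Auer and P. M. Long. Structural results about on-line learning models with and without queries. *Machine Learning*, 36:147–181, 1999.
- [Blu97] A. Blum. Empirical support for Winnow and Weighted-Majority algorithms: Results on a calendar scheduling domain. *Machine Learning*, 26:5–23, 1997.
- [BM07] A. Blum and Y. Mansour. From external to internal regret. *Journal of Machine Learning Research*, 8:1307–1324, 2007.
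- [EWLK21] E. Emamjomeh-Zadeh, C.-Y. Wei, H. Luo, and D. Kempe. Adversarial online learning with changing action sets: Efficient algorithms with approximate regret bounds. In *Proc. ALT*, 2021. arXiv:2003.03490.
- [FHMM24] Y. Filmus, S. Hanneke, I. Mehalel, and S. Moran. Bandit-feedback online multiclass classification: Variants and tradeoffs. arXiv:2402.07453, 2024.
- [FSSW97] Y. Freund, R. E. Schapire, Y. Singer, and M. K. Warmuth. Using and combining predictors that specialize. In *Proc. 29th STOC*, pages 334–343, 1997.
- [HKP97] D. Helmbold, S. Kwek, and L. Pitt. Learning when to trust which experts. In *Proc. EuroCOLT '97*, LNCS 1208. Springer, 1997.
- [HW98] M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32:151–178, 1998.
- [KdR13] W. M. Koolen and S. de Rooij. Universal codes from switching strategies. arXiv:1311.6536, 2013.
- [Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.
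- [LW94] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108(2):212–261, 1994.
- [Vov99] V. Vovk. Derandomizing stochastic prediction strategies. *Machine Learning*, 35:247–282, 1999.
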